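# The Targeting Complexity of Proportional Representation in Advertisement Campaigns

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser who bids separately on every individual can obtain proportional representation of intersecting groups without any change to the auction. The standard platform interface, however, accepts only *campaigns*, each placing one bid on a whole audience. We study how many campaigns representation takes. We consider one advertiser with known prices and equally valued clicks, whose optimal individual bids would buy at least a $q$ fraction of the available clicks. It must meet each group's target share in expectation, up to an additive $\epsilon$.

For every family of audiences, we show that matching the optimum in all such second-price markets is equivalent, up to small losses in the parameters, to being able to *exclude* people. Exclusion means reaching those whose weighted average of group memberships passes a threshold, while reaching only about a $q$ fraction of those who fall $\epsilon$ below it.

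When audiences are conjunctions, the worst-case fraction of the optimum attainable with $m$ simultaneous campaigns is $\min\{1,m\,q^{\kappa(\epsilon)\pm o(1)}\}$ for fixed $\epsilon$ and $q\to0$. The exponent $\kappa(\epsilon)$ is explicit and lies within $1$ of $1/(e\epsilon)$. The guarantee holds for any number of groups, and the matching hard market has $O(\log^3(1/q))$ groups. For AND/OR audiences of any fixed depth at least two and small $q$, we give nearly matching bounds on the required size, which is superpolynomial in $1/\epsilon$. If audiences may be weighted thresholds, $O(1/\epsilon)$ simultaneous campaigns suffice. In first-price auctions the lower bounds persist, and the guarantees keep a $1-1/e$ fraction of their clicks.

## 1 Introduction

An employer who advertises a position online does not choose who sees the ad. The audience is determined by auctions, in which some groups are more expensive than others, so a neutral bid can produce a skewed pool of applicants [DI19, LT19].

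Livni Navon, Peale, Reingold and Shen [LPRS23] argue that this problem should be solved by the advertiser, since platforms have good reasons not to rebuild their auctions. They show that an advertiser restricted to a single bid may have to give up almost all of its utility to reach a proportional audience. They then design an autobidder that approaches the best proportional allocation by giving each individual a bid with one additive correction per group.

These two results describe opposite extremes. As Appendix A of [LPRS23] notes, an advertiser usually describes a campaign by a target population, a maximum bid and a budget. One campaign is too few. On the other hand, the autobidder's formula can take $2^k$ different values when there are $k$ intersecting groups. Whether an advertiser can be fair on an unchanged platform therefore depends on what lies between one campaign and $2^k$.

Platforms face a related question. They limit targeting in order to prevent discrimination, and it has been remarked that tools for promoting diversity can also be used to discriminate [GGMY20]. Can a platform choose its audiences so that guaranteeing representation is easy and excluding people is hard?

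We show that these two questions are essentially the same, and that the answer to the second is no. We then answer the first for the usual Boolean targeting languages. Throughout, we use the offline model of [LPRS23], with one advertiser, known prices, and constraints that hold in expectation. Utility is the number of clicks, and all bounds are worst-case over markets. The *reach* of a market is the fraction of available clicks bought by the optimal proportional allocation. We write $q$ for a lower bound on it and $\epsilon$ for the permitted shortfall in each group's share.

### 1.1 Contributions

**Representation Is Equivalent to Exclusion.** For an arbitrary family of audiences we compare two quantities. One is the size of the campaign plan needed to match the optimum in every second-price market. The other is the size of the audience needed to exclude people by a weighted average of their memberships. For each fixed $\eta>0$, either quantity bounds the other, up to a change of $3\eta$ in the tolerance and factors of $O(\log(1/q))$ in the size and in $q$. The groups need not be targetable (Section 4.2).

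**The Exact Exponent for Conjunctive Audiences.** Let
$$\kappa(\epsilon)=\max_{\epsilon<\theta<1}\frac{\ln(1/\theta)}{\ln\big(\theta/(\theta-\epsilon)\big)} .$$
For fixed $\epsilon$ and $q\to0$, we show that $q^{-\kappa(\epsilon)\pm o(1)}$ simultaneous conjunctive campaigns are necessary and sufficient to match the optimum in second-price auctions. With fewer, the attainable utility is linear in their number, up to a factor $q^{o(1)}$. For example, $\kappa(0.1)\approx3.2$ and $\kappa(0.05)\approx6.9$. The lower bound holds even when the targets are the population shares and the campaigns are replaced arbitrarily often (Section 4.3).

**Nested Audiences.** For AND/OR formulas of any fixed depth $r\ge2$, with $\epsilon\le1/8$ and $q\le(\epsilon/32)^2$, we determine the logarithm of the required size up to constant factors and an additive $O(\log\log(1/q))$. Nesting helps, but no fixed depth gives size polynomial in $1/\epsilon$ (Section 4.4).

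**When Few Campaigns Suffice.** If audiences can be weighted thresholds of memberships, $1+3/\epsilon$ simultaneous campaigns match the optimum in second-price auctions. If everyone belongs to at most $\Delta$ groups, $O(1/\epsilon)^{\Delta+1}$ conjunctions do. Neither bound depends on $q$ or on the number of groups (Section 4.5).

## 2 Related Work

### 2.1 Fair Bidding and Campaign Design

One line of work obtains fair outcomes by changing the auction [CMV19, CJ22]. Another changes the bids [GMPV09, NT20, LPRS23], in the last case building on the autobidding framework of Aggarwal et al. [ABM19]. Restricted bidding languages have been studied without representation constraints, including uniform bids [FMPS07] and multiplicative adjustments [BFMW14].

The closest work on the number of campaigns is by Gelauff et al. [GGMY20]. Under an assumption on how the platform divides spending, they optimally merge an explicit list of disjoint demographics into a given number of campaigns. For $k$ intersecting groups such a list can have $2^k$ entries. We know of no earlier general upper bound below $2^k$ for our problem.

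Speicher et al. [S+18] documented discrimination through proxy attributes. Venkatadri and Mislove [VM20] showed empirically that combining attributes allows it even in a restricted interface. Theorem 3 shows that a platform cannot remove this ability and still let advertisers guarantee representation of those attributes.

### 2.2 Approximate Majority

Our exclusion task is a form of approximate majority. It is closely related to the *coin problem* of distinguishing two slightly different coins. For constant error, the complexity of that problem for constant-depth formulas is known [OW07, Ama09, LSSTV19]. We need its dependence on a small one-sided error as well. Our random formulas follow the amplification method of Ajtai [Ajt83], Valiant [Val84] and Amano [Ama09]. The calculation for conjunctions parallels bit sampling in locality-sensitive hashing [IM98].

Shaltiel and Viola [SV10] showed that black-box hardness amplification requires majority. Impagliazzo and McGuire [IM21] proved a related statement for the dense model theorem, together with a multiplicative coin bound derived from the switching lemma. Our lower bounds are in the same spirit, and the one for nested audiences uses a theorem of Harsha, Molli and Shankar [HMS23]. Our algorithm uses multiplicative weights [AHK12], as in [ABM19, LPRS23]. For first-price auctions it uses the randomized bid of Syrgkanis and Tardos [ST13].

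## 3 Motivation

With only a budget constraint, one campaign at a time is optimal in a second-price auction, since the advertiser just buys the cheapest clicks. Once representation is required, there are two reasons to count campaigns and the conditions that define them.

**Cost of Splitting.** Gelauff et al. [GGMY20] report that splitting an audience into smaller campaigns raised the cost per conversion. They also point out that small audiences create privacy risks.

**Limits on Targeting.** A platform controls which audiences are available and how many can run together. It should know what a restriction aimed at discriminatory advertisers does to fair ones.

### 3.1 Can a Few Campaigns Achieve Exact Parity?

In a second-price auction, $2^k$ campaigns always suffice. For each combination of memberships, buy as many clicks as the optimal solution does, cheapest first, by alternating between two bids. For exact parity with conjunctive audiences, this is close to the best possible.

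**Example 1.** Let $k$ be even. The population has three layers, each offering one unit of clicks. The lower, middle and upper layers are spread uniformly over the combinations of $k/2-1$, $k/2$ and $k/2+1$ groups. A click costs $1$ in the first two layers and $H\geq 1$ in the third. The budget is $1$, and each group's target is its population share, $1/2$. It is optimal to buy the middle layer.

Suppose that at most $m$ conjunctive campaigns run at any time. Adding the $k$ constraints shows that the advertiser buys no more from the lower layer than from the upper layer, hence at most $1/H$ from each.

A conjunction that requires at least $k/2$ memberships contains at most one middle combination. If a middle combination satisfies a conjunction that requires fewer, it still does so with probability at least $2/k$ after a random membership is deleted. That deletion turns a uniform middle combination into a uniform lower one. So these conjunctions buy at most $k/(2H)$ from the middle layer, and the total utility is at most
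$$m\Big/\binom{k}{k/2}+\frac{k/2+2}{H}.$$
For large $H$, a constant fraction of the optimum requires $\Omega(2^k/\sqrt k)$ campaigns.

We therefore allow each share to fall short by $\epsilon$. This removes the dependence on $k$ from the number of simultaneous campaigns.

## 4 Campaign Plans with Constraints on Representation

### 4.1 Setup

A *platform* consists of a finite set $Z$ of user profiles, a family $G$ of $k\ge2$ groups $g\subseteq Z$, and a family of *audiences* $A\subseteq Z$. Each audience has a positive integer *size*, which measures the cost of specifying it. We assume only that $Z$ itself is an audience of size $1$. In particular, a profile may include attributes that no audience can use.

A *market* has a finite set $I$ of individuals, a budget $B$, and a target share $\mu_g$ for each group. Individual $i$ has a profile $z_i$, a click-through rate $ctr_i\in(0,1]$ and a price $cpc_i\ge0$. For an allocation $x\in[0,1]^I$, let
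$$n(x)=\sum_i x_i\,ctr_i,\qquad n_g(x)=\sum_{i:\,z_i\in g}x_i\,ctr_i,\qquad c(x)=\sum_i x_i\,ctr_i\,cpc_i .$$
Our benchmark is the linear program of [LPRS23] with equal values:
$$\mathrm{OPT}=\max\{n(x):\ c(x)\le B,\ \ n_g(x)\ge\mu_g\,n(x)\ \ \forall g\in G\}.$$
The *reach* is $\mathrm{OPT}/N$, where $N=\sum_i ctr_i$. Population shares are weighted by click-through rates.

A *campaign* is an audience together with a bid, and a *phase* is a list of campaigns that run together. In a phase, the advertiser's bid on $i$ is the highest bid of a campaign whose audience contains $z_i$, if there is one. The advertiser wins if this bid is at least $cpc_i$. Per click, it pays $cpc_i$ in a second-price auction and its bid in a first-price auction. We set $\sigma=1$ for second-price auctions and $\sigma=1-1/e$ for first-price auctions.

A *plan* is a distribution over finitely many phases, giving the fraction of time that each runs. This covers schedules, throttling and per-campaign budgets, provided that the set of active campaigns is independent of the arriving individual. We write $y_i$ for the probability of winning $i$.

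The *size* of a plan is the largest total size of the audiences in one phase. A plan is *$\epsilon$-feasible* if its expected payment is at most $B$ and
$$n_g(y)\ge(\mu_g-\epsilon)\,n(y)\qquad\forall g\in G.$$

### 4.2 Representation and Exclusion

A *score* is a function $f=\sum_g w_g\mathbf 1_g$ on $Z$, where $w$ is a probability vector on $G$.

**Definition 2.** A *$(\delta,q)$-filter* for a score $f$ and a threshold $\theta\in[0,1]$ is a random list of audiences whose union $U$ satisfies
$$\Pr[z\in U]\ge\tfrac12\ \text{ whenever } f(z)\ge\theta,\qquad \Pr[z\in U]\le q\ \text{ whenever } f(z)\le\theta-\delta .$$
Its size is the largest possible total size of the list. We define two quantities, either of which may be infinite.

- $\mathrm{Exc}(\delta,q)$ is the least $X$ such that every score and threshold have a $(\delta,q)$-filter of size at most $X$.
- $\mathrm{Rep}(\epsilon,q)$ is the least $S$ such that every second-price market of reach at least $q$ has an $\epsilon$-feasible plan of size at most $S$ with $n(y)\ge\mathrm{OPT}$.

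A filter is a tool for discrimination. If $w$ is concentrated on one group and $\theta=1$, the filter reaches that group and almost nobody else. If $w$ is spread over many attributes, the filter removes people who have slightly fewer of them, even when no single attribute identifies those people.

**Theorem 3.** *Let $\delta,\epsilon,\eta\in(0,1)$, $q\in(0,1/2]$ and $\ell=\lceil\log_2(4/(\eta q))\rceil$. On every platform,*
$$\text{(a)}\quad \mathrm{Rep}(\delta+3\eta,\,q)\ \le\ 1+\frac{\ell}{\eta}\,\mathrm{Exc}\Big(\delta,\frac{\eta^2q}{8\ell}\Big),$$
$$\text{(b)}\quad \mathrm{Exc}\Big(\epsilon+\eta,\frac{16q}{\eta}\Big)\ \le\ \Big\lceil\frac8\eta\Big\rceil\,\mathrm{Rep}(\epsilon,q).$$

Part (b) is proved in Appendix B.1. It uses markets in which nearly all cheap individuals have low scores, so that a representative plan must avoid them. Part (a) follows by taking $x$ optimal in the next theorem, which shows that filters can imitate any allocation of sufficient reach.

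**Theorem 4.** *Let $\delta,\eta,q,\ell$ be as above and $q'=\eta^2q/(8\ell)$. Suppose every score and threshold have a $(\delta,q')$-filter of size at most $X$, and let $S=1+\ell X/\eta$. Let $x$ be any allocation with $n(x)\ge qN$.*

1. *There is a plan of size at most $S$, with at most $4\lceil2\eta^{-2}\ln k\rceil$ phases and expected payment at most $c(x)$, such that $n(y)=\sigma n(x)$ and*
$$\frac{n_g(y)}{n(y)}\ge\frac{n_g(x)}{n(x)}-\delta-3\eta\qquad\forall g\in G.$$
2. *Suppose also that all audiences have size $1$, and that in each filter every $z$ with $f(z)\le\theta-\delta$ lies in at most $q'$ listed audiences in expectation. Then for every integer $m\ge1$ the same conclusions hold with size at most $m$ and $n(y)=\sigma n(x)/\lceil S/m\rceil$.*

At a high level, multiplicative weights reduce the $k$ constraints to one score at a time. Filters at thresholds $\eta,2\eta,\ldots$ sort the population into approximate score levels, and each level receives its own bid. A separation argument chooses these bids so that the sorting errors affect only the group shares, and not the budget or the number of clicks. The algorithm and proof appear in Appendix A.

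**Note 5.** The factor $1-1/e$ for first-price auctions is needed even without representation constraints. Give everyone the same profile, let $N=1$, and let prices approximate the distribution function $1/(e(1-p))$ on $[0,1-1/e]$. A budget of $1-2/e$ buys everything with individual bids. For any common bid, clicks minus payment is at most $1/e$. In the limit, every plan therefore gets at most $1-1/e$ clicks.

### 4.3 Conjunctive Audiences

From now on $Z=\{0,1\}^k$, and coordinate $g$ records membership in group $g$. On the *conjunctive platform*, an audience is a conjunction of conditions of the form "in $g$" or "not in $g$", and has size $1$. The size of a plan is thus the number of simultaneous campaigns.

**Theorem 6.** *Fix $\epsilon\in(0,1)$. The following hold on the conjunctive platform in both auction formats, with $o(1)$ terms that depend only on $\epsilon$ and $q$ and vanish as $q\to0$.*

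1. *For all $k$ and $m\geq1$, every market of reach at least $q$ has an $\epsilon$-feasible plan of size at most $m$, with $O(\ln k\cdot\ln^2(1/q))$ phases and*
$$n(y)\ge\sigma\min\{1,\ m\,q^{\kappa(\epsilon)+o(1)}\}\cdot\mathrm{OPT}.$$
2. *There is a market of reach at least $q$, with $O_\epsilon(\ln^3(1/q))$ groups and targets equal to population shares, in which every $\epsilon$-feasible plan of any size $m\geq1$ has*
$$n(y)\le m\,q^{\kappa(\epsilon)-o(1)}\cdot\mathrm{OPT}.$$

*Moreover, $\frac1{e\epsilon}-1\le\kappa(\epsilon)\le\frac1{e\epsilon}$.*

To see where the exponent comes from, suppose the individuals we want belong to each group with probability $\theta$. Suppose that $1/q$ times as many equally cheap individuals belong to each group with probability $\theta-\epsilon$. A conjunction of $d$ memberships favors the first kind by a factor of $(\theta/(\theta-\epsilon))^d$, which must be about $1/q$. It then covers only a $\theta^d$ fraction of them. The proof appears in Appendix B.2.

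### 4.4 Nested Audiences

Platforms often allow an AND of ORs. On the *depth-$r$ platform*, an audience is an AND/OR formula of depth at most $r$ over memberships and their negations. Its size is its number of leaves.

**Theorem 7.** *For every $r\ge2$ there is a constant $C$ with the following property. Let $0<\epsilon\le1/8$, $0<q\le(\epsilon/32)^2$ and $L=\ln(1/q)$, and let $s>0$ solve*
$$s\big(e^{\epsilon s^{r-1}}-1\big)=L .$$
*Then on the depth-$r$ platform, in both auction formats:*

1. *Every market of reach at least $q$ has an $\epsilon$-feasible plan of size at most $(Le^s)^C$ with $n(y)=\sigma\cdot\mathrm{OPT}$.*
2. *There is a market of reach at least $q$, with $\mathrm{poly}(L/\epsilon)$ groups and targets equal to population shares, in which every $\epsilon$-feasible plan of size $S\geq1$ has $n(y)\le CSe^{-s/C}\cdot\mathrm{OPT}$.*

Substituting $t=\epsilon^{1/(r-1)}s$ turns the equation into $t(e^{t^{r-1}}-1)=L\epsilon^{1/(r-1)}$. Hence
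$$s=\begin{cases}\Theta\big((L/\epsilon)^{1/r}\big)&\text{if }L\le\epsilon^{-1/(r-1)},\\[2pt] \Theta\Big(\big(\epsilon^{-1}\ln(2L\epsilon^{1/(r-1)})\big)^{1/(r-1)}\Big)&\text{otherwise.}\end{cases}$$
For fixed $\epsilon$, a second level of nesting reduces the size from a power of $1/q$ to a power of $\log(1/q)$. However, $s=\Omega(\epsilon^{-1/r})$ throughout the range, so the size remains exponential in a power of $1/\epsilon$. The proof appears in Appendix B.3.

### 4.5 When Few Campaigns Suffice

The difficulty above is that AND and OR cannot efficiently count many memberships. It disappears if the platform does the counting, or if there is little to count.

**Corollary 8.** *Let $\epsilon\in(0,1)$. In each case below, every market has an $\epsilon$-feasible plan with $O(\epsilon^{-2}\ln k)$ phases and $n(y)=\sigma\cdot\mathrm{OPT}$.*

1. *If every set $\{z:f(z)\ge\theta\}$ defined by a score is an audience of size $1$, then size $1+3/\epsilon$ suffices.*
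2. *On the conjunctive platform, if everyone belongs to at most $\Delta\geq1$ groups, then size $1+(3/\epsilon)(3e/\epsilon)^\Delta$ suffices.*

## 5 Discussion

The case for fair autobidding is that it leaves the auction alone. Our results show that the targeting interface still matters. With many overlapping groups, conjunctions can require a number of campaigns whose exponent is about $1/(e\epsilon)$, and bounded nesting does not remove the difficulty. Threshold audiences do remove it, with no change to the auction.

Theorem 3 shows what any such improvement entails: an interface that makes representation easy in every market also makes exclusion easy. A platform that wants to allow the first and prevent the second needs something beyond limits on audiences and their number. It could, for example, audit outcomes or accept the target shares directly.

Our lower bounds are worst-case. They use many correlated groups, and the largest utility losses require large price differences. Our upper bounds assume known prices and control expected shares up to an additive error, which is weak for very small groups. Natural next questions are the optimal exponent for multiplicative error, and how quickly a plan can be learned from aggregate delivery reports.

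## A Algorithm for Constructing a Plan

We first handle a single score $f$. Write $f_i=f(z_i)$, $J=\lfloor1/\eta\rfloor$ and $\varphi_j=\min\{1,(j+1)\eta\}$. For an allocation $x$ with $n(x)>0$, let $\bar f(x)=\sum_ix_i\,ctr_i\,f_i/n(x)$.

Suppose we have lists of audiences $\mathcal L_0,\ldots,\mathcal L_J$, where $\mathcal L_0$ contains only $Z$. Suppose also that the entries of all the lists are divided into $R$ *blocks*, some possibly empty. Block $a$ *covers* $i$ if one of its entries contains $z_i$. In that case let $f_{i,a}=\varphi_j$, where $j$ is the largest list index of such an entry. Every $i$ is covered by some block, so we can define $\tilde f_i=\max_af_{i,a}$. We measure the errors of these estimates by
$$E^-=\sum_{i:\,\tilde f_i<f_i}ctr_i,\qquad E^+_a=\sum_{i:\,f_{i,a}>f_i+\delta+\eta}ctr_i,\qquad E^+=\sum_aE^+_a,$$
where the middle sum ranges over individuals covered by $a$.

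**Lemma 9.** *For every $x$ with $n(x)>0$ there is a plan with at most four phases, each using the entries of a single block at most once, such that the expected payment is at most $c(x)$, $n(y)=\sigma n(x)/R$, and*
$$\bar f(y)\ge\bar f(x)-\delta-\eta-\frac{E^-+2E^+}{n(x)} .$$

*Proof.* Associate to each phase the vector
$$\Big(\text{clicks},\ \ \text{payment},\ \ \sum_{i\text{ won}}ctr_i\,(f_i+\delta+\eta)\Big).$$
Let $K$ be the convex hull of these vectors over the finitely many single-block phases whose bids lie in $\{cpc_i\}_{i\in I}$. Define
$$v^*=\frac1R\Big(\sigma n(x),\ \ c(x),\ \ \sigma\sum_ix_i\,ctr_i\,\tilde f_i-E^+\Big).$$

We claim that some $v\in K$ has $v_1=v_1^*$, $v_2\le v_2^*$ and $v_3\ge v_3^*$. If not, strict separation gives $\gamma\in\mathbb R$ and $\alpha,\lambda\ge0$ such that the functional $\Phi(v)=\gamma v_1-\alpha v_2+\lambda v_3$ satisfies
$$\max_K\Phi<\Phi(v^*).\tag{1}$$
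By continuity we may assume $\alpha>0$. Rounding each bid down to a price, and deleting campaigns that bid below all prices, preserves the wins and does not increase the payment. Hence every single-block phase, with arbitrary bids, has $\Phi\le\max_K\Phi$.

Fix a block $a$. Let $u=1$ in a second-price auction. In a first-price auction, draw $u$ with density $1/(1-u)$ on $[0,1-1/e]$. Give each entry of the block that comes from $\mathcal L_j$ the bid $u(\gamma+\lambda\varphi_j)/\alpha$, omitting it if $\gamma+\lambda\varphi_j\le0$.

For a covered individual $i$, put $h_{i,a}=\gamma+\lambda f_{i,a}$. Since $\lambda\ge0$, the bid on $i$ is $uh_{i,a}/\alpha$ if $h_{i,a}>0$, and there is no bid otherwise. Writing $pay_i$ for the payment per click, we have
$$\mathbb E_u\big[\mathbf 1\{i\text{ won}\}(h_{i,a}-\alpha\,pay_i)\big]=(\sigma h_{i,a}-\alpha\,cpc_i)_+ .$$
This is immediate in a second-price auction or when $h_{i,a}\le0$. In the remaining case, the left side is the integral of the constant $h_{i,a}$ over the set of $u$ with $\alpha\,cpc_i/h_{i,a}\le u\le1-1/e$.

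Now $f_{i,a}\le f_i+\delta+\eta$ unless $i$ is counted in $E_a^+$, and $f_{i,a}\le1$ always. The expected value of $\Phi$ on this phase is therefore at least
$$\sum_{i\text{ covered by }a}ctr_i\,(\sigma h_{i,a}-\alpha\,cpc_i)_+-\lambda E^+_a .$$
Average over the $R$ blocks, keeping for each $i$ only one term with $f_{i,a}=\tilde f_i$. Since $t_+\ge x_it$ for every real $t$, the average is at least
$$\frac1R\Big(\sum_ix_i\,ctr_i\big(\sigma\gamma+\sigma\lambda\tilde f_i-\alpha\,cpc_i\big)-\lambda E^+\Big)=\Phi(v^*).$$
This contradicts (1) and proves the claim.

By Carathéodory's theorem, $v$ is a mixture of at most four phases. Dividing $v_3\ge v_3^*$ by $n(y)=\sigma n(x)/R$ gives
$$\bar f(y)+\delta+\eta\ \ge\ \frac{\sum_ix_i\,ctr_i\,\tilde f_i}{n(x)}-\frac{E^+}{\sigma n(x)}\ \ge\ \bar f(x)-\frac{E^-+2E^+}{n(x)},$$
where we used $f_i-\tilde f_i\le1$ and $\sigma>1/2$. ∎

**Algorithm 1: Imitating an allocation $x$.** Let $T=\lceil2\eta^{-2}\ln k\rceil$. For $t=1,\ldots,T$:

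1. Set $w^t_g\propto\exp(-\eta\sum_{t'<t}d^{t'}_g)$, and let $f$ be the score with weights $w^t$.
2. For $j=1,\ldots,J$, let $\mathcal L_j$ be the concatenation of $\ell$ independent $(\delta,q')$-filters for $f$ and the threshold $j\eta$.
3. For part 1 of Theorem 4, use one block. For part 2, divide the entries into $R=\lceil S/m\rceil$ blocks of at most $m$ entries.
4. If $E^-+2E^+>\eta\,n(x)$, return to step 2.
5. Take the plan of Lemma 9, with allocation $y^t$, and set $d^t_g=n_g(y^t)/n(y^t)-n_g(x)/n(x)$.

Output the uniform mixture of the $T$ plans.

*Proof of Theorem 4.* The lists have total size at most $1+J\ell X\le S$. We first show that the test in step 4 is passed with probability at least $1/2$.

Fix $i$ and let $j=\lfloor f_i/\eta\rfloor$. Except with probability $2^{-\ell}$, some entry of $\mathcal L_j$ contains $z_i$, and then $\tilde f_i\ge\varphi_j\ge f_i$. Thus $\mathbb E[E^-]\le\eta qN/4$.

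If $f_{i,a}>f_i+\delta+\eta$, then block $a$ has an entry that contains $z_i$ and comes from a list $\mathcal L_j$ with $f_i<j\eta-\delta$. In part 1, such an entry exists with probability at most $J\ell q'$. In part 2, the expected number of such entries is at most $J\ell q'$. In both cases $\mathbb E[E^+]\le NJ\ell q'\le\eta qN/8$. Hence $\mathbb E[E^-+2E^+]\le\eta\,n(x)/2$, and Markov's inequality gives the claim.

Lemma 9 now gives $\langle w^t,d^t\rangle\ge-\delta-2\eta$ in every round. Let $W_t=\sum_g\exp(-\eta\sum_{t'\le t}d_g^{t'})$, so that $W_0=k$. As $d^t_g\in[-1,1]$, Hoeffding's lemma gives
$$\ln(W_t/W_{t-1})\le-\eta\langle w^t,d^t\rangle+\eta^2/2 .$$
Summing over $t$ and bounding $W_T$ below by one of its terms, we obtain for every $g$
$$\frac1T\sum_td^t_g\ \ge\ -\delta-2\eta-\frac\eta2-\frac{\ln k}{\eta T}\ \ge\ -\delta-3\eta .$$
All $T$ plans have the same number of clicks, so the group shares of the mixture are the averages of theirs. The bounds on size, phases, payment and clicks follow from Lemma 9. ∎

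*Proof of Corollary 8.* If $\mathrm{OPT}=0$, use the empty phase. Otherwise take $x$ optimal and $\delta=\eta=\epsilon/3$. Suppose every score and threshold have a fixed list of size at most $X$ whose union contains $\{f\ge\theta\}$ and misses $\{f\le\theta-\delta\}$. Using one such list for each $\mathcal L_j$, and one block, gives $E^-=E^+=0$. The proof above then yields a plan of size at most $1+X/\eta$ with shortfall at most $\delta+2\eta=\epsilon$, whatever the reach.

In case 1 we have $X=1$. In case 2, restrict $Z$ to profiles with at most $\Delta$ memberships. Call $g$ *heavy* if $w_g\ge\delta/\Delta$. There are at most $\Delta/\delta$ heavy groups, and the other groups contribute less than $\delta$ to the score of any profile. List all intersections of at most $\Delta$ heavy groups whose total weight exceeds $\theta-\delta$. This list has the required property and at most $(e/\delta)^\Delta$ entries. ∎

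## B Proofs of the Remaining Theorems

### B.1 From Representation to Exclusion

**Lemma 10.** *Let $f$ be a score and $\epsilon,\eta>0$. Let $D_1,D_0$ be distributions on $Z$ such that $f\le\mathbb E_{D_1}f-\epsilon-\eta$ on the support of $D_0$. For $0<q\le1/2$, consider the market with budget $q$, targets $\mu_g=D_1(g)$, and the following individuals:*

- *class 1, with total click-through rate $q$, profiles distributed as $D_1$, and price $1$;*
- *class 0, with total click-through rate $1-q$, profiles distributed as $D_0$, and price $1$;*
- *optionally, an arbitrary class 2 with price $H\ge1$.*

*Then $\mathrm{OPT}=q$. Suppose an $\epsilon$-feasible plan in either auction has $n(y)\ge\rho q>0$, and that $H\ge4/(\rho\eta)$ if class 2 is present. Then some phase contains audiences whose union $U$ satisfies*
$$D_1(U)-\frac{\eta}{8q}D_0(U)\ge\frac{\rho\eta}8 .\tag{2}$$

*Proof.* Every click costs at least $1$, and buying class 1 is feasible, so $\mathrm{OPT}=q$.

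Let $U$ be the union of the audiences with bid at least $1$ in a random phase of the plan. The clicks from the three classes are
$$Y_1=q\,\mathbb E D_1(U),\qquad Y_0=(1-q)\,\mathbb E D_0(U),\qquad Y_2\le\rho\eta q/4,$$
where the last bound follows from the budget. Let $\bar\mu=\sum_gw_g\mu_g=\mathbb E_{D_1}f$, which lies in $[\epsilon+\eta,1]$. Averaging the representation constraints with weights $w$ gives
$$Y_1+Y_2+(\bar\mu-\epsilon-\eta)Y_0\ \ge\ \sum_gw_gn_g(y)\ \ge\ (\bar\mu-\epsilon)\,n(y)\ \ge\ (\bar\mu-\epsilon)Y_0 .$$
Thus $\eta Y_0\le Y_1+Y_2$, and so $\rho q\le n(y)\le2(Y_1+Y_2)/\eta$. It follows that $Y_1\ge\rho\eta q/4\ge Y_2$, and therefore $\eta Y_0\le2Y_1$. In terms of $U$,
$$\mathbb ED_1(U)\ge\rho\eta/4,\qquad \mathbb ED_0(U)\le(4q/\eta)\,\mathbb ED_1(U).$$
So (2) holds in expectation, and hence in some phase. ∎

*Proof of Theorem 3(b).* Assume $S=\mathrm{Rep}(\epsilon,q)$ is finite, and note that $S\ge1$. Fix $f$ and $\theta$, and let $Z_1=\{f\ge\theta\}$ and $Z_0=\{f\le\theta-\epsilon-\eta\}$. If $Z_1$ is empty, use the empty list. If $Z_0$ is empty, use the audience $Z$.

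Otherwise consider the following finite zero-sum game. One player chooses a union $U$ of audiences of total size at most $S$, and the other chooses $(z_1,z_0)\in Z_1\times Z_0$. The first player receives
$$\mathbf 1\{z_1\in U\}-\frac\eta{8q}\mathbf 1\{z_0\in U\}.$$
Given a mixed strategy of the second player, apply Lemma 10 to its two marginals, with no class 2. That market has reach $q$, so it has an $\epsilon$-feasible plan of size at most $S$ with $\rho=1$. By (2), the first player has a response worth at least $\eta/8$.

The minimax theorem gives a random $U$ with $p_1-\frac\eta{8q}p_0\ge\eta/8$, where
$$p_1=\min_{z\in Z_1}\Pr[z\in U],\qquad p_0=\max_{z\in Z_0}\Pr[z\in U].$$
Take the union of $\lceil1/p_1\rceil\le\lceil8/\eta\rceil$ independent copies. It contains each point of $Z_1$ with probability at least $1-1/e$. It contains each point of $Z_0$ with probability at most $2p_0/p_1\le16q/\eta$. ∎

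For the Boolean platforms we use one explicit market. Let $P_t$ be the distribution on $\{0,1\}^k$ with independent coordinates of mean $t$.

**Lemma 11.** *Let $\epsilon,\eta>0$ and $0<\theta'<\theta<1$ satisfy $\theta-\theta'=\epsilon+2\eta$. Let $0<q\le(1-\theta)/2$ and $\rho_0\in(0,1]$. There is a market of reach at least $q$, with $k=\lceil\eta^{-2}\ln(1/(\rho_0q))\rceil$ groups and targets equal to population shares, with the following property. If an $\epsilon$-feasible plan has $n(y)=\rho\cdot\mathrm{OPT}$ with $\rho\ge\rho_0$, then $\rho\leq1$, and some phase contains audiences whose union $U$ satisfies*
$$P_\theta(U)\ge\frac{\rho\eta}8,\qquad P_{\theta'}(U)\le\beta\,P_\theta(U),\qquad\text{where }\beta=\frac{8q}{\eta(1-\theta)} .$$

*Proof.* Let $f$ be the average of the coordinates. Take $D_1=P_\theta$, and let $D_0$ be $P_{\theta'}$ conditioned on $f\le\theta'+\eta$. Use the market of Lemma 10 with $q_0=q/(1-\theta)$ in place of $q$. All targets equal $\theta$. Since all prices are at least $1$, no plan within budget gets more than $\mathrm{OPT}$ clicks.

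By symmetry, all groups have the same share $\nu<\theta$ under $D_0$. Let class 2 have the all-ones profile, price $4/(\rho_0\eta)$, and total click-through rate $(1-q_0)(\theta-\nu)/(1-\theta)$. Then every population share is $\theta$. Also $N\le1/(1-\theta)$, so the reach is at least $q$.

Inequality (2) gives $P_\theta(U)\ge\rho\eta/8$ and $D_0(U)\le\beta P_\theta(U)-\rho q_0$. By Hoeffding's inequality,
$$P_{\theta'}(U)\le D_0(U)+e^{-2\eta^2k}\le D_0(U)+\rho q_0\le\beta P_\theta(U).\qquad∎$$

### B.2 Proof of Theorem 6

**The exponent.** Extend $\ln(1/\theta)/\ln(\theta/(\theta-\delta))$ by $0$ for $\theta\le\delta$. The resulting function of $(\theta,\delta)$ is continuous on $[0,1]\times(0,1)$. Hence $\kappa$ is continuous, and the maximum defining $\kappa(\epsilon)$ is attained in $(\epsilon,1)$. For $\theta>\epsilon$ we have
$$\frac\epsilon\theta\le\ln\frac\theta{\theta-\epsilon}\le\frac\epsilon{\theta-\epsilon}.$$
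The first inequality and $\theta\ln(1/\theta)\le1/e$ give $\kappa(\epsilon)\le1/(e\epsilon)$. The second, at $\theta=1/e$, gives $\kappa(\epsilon)\ge1/(e\epsilon)-1$ when $\epsilon<1/e$. For larger $\epsilon$ that bound is trivial.

In both parts below, $\eta=1/\ln(1/q)$ and $q$ is sufficiently small.

**Part 1.** Let $\delta=\epsilon-3\eta$, and let $q'=q^{1+o(1)}$ be as in Theorem 4. We construct a filter for a score with weights $w$ and a threshold $\theta$.

If $\theta<\delta$, use $Z$. If $\theta=\delta$, use $\lceil1/\delta\rceil$ single groups drawn independently from $w$; these never contain a profile of score $0$. If $\theta>\delta$, let
$$d=\Big\lceil\frac{\ln(2/q')}{\ln(\theta/(\theta-\delta))}\Big\rceil,\qquad M=\lceil\theta^{-d}\rceil,$$
and list $M$ independent audiences, each the intersection of $d$ groups drawn independently from $w$.

Each of these audiences contains $z$ with probability $f(z)^d$. If $f(z)\ge\theta$, the union contains $z$ with probability at least $1-1/e$. If $f(z)\le\theta-\delta$, the expected number of audiences containing $z$ is at most $2((\theta-\delta)/\theta)^d\le q'$.

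Since $\theta^{-(d-1)}\le(2/q')^{\kappa(\delta)}$, the size in all cases is at most
$$X=\frac2\delta\Big(\frac2{q'}\Big)^{\kappa(\delta)}=q^{-\kappa(\epsilon)-o(1)} .$$
Apply part 2 of Theorem 4 to an optimal $x$. The claim follows because $S=q^{-\kappa(\epsilon)-o(1)}$ and $1/\lceil S/m\rceil\ge\min\{1,m/(2S)\}$.

**Part 2.** Let $\theta$ attain $\kappa(\epsilon)$, and apply Lemma 11 with $\theta'=\theta-\epsilon-2\eta$ and $\rho_0=q^{\kappa(\epsilon)}$. Then $k=O_\epsilon(\ln^3(1/q))$ and $\beta=q^{1-o(1)}$.

Consider an $\epsilon$-feasible plan of size $m$ with $n(y)=\rho\cdot\mathrm{OPT}$. We may assume $\rho\ge\rho_0$, so the lemma gives a union $U$ of at most $m$ conjunctions. Let $d\ge0$ be the largest integer with $(\theta'/\theta)^d\ge2\beta$. Let $U'$ be the union of those conjunctions that require at most $d$ memberships.

Draw $z\sim P_\theta$ and keep each membership independently with probability $\theta'/\theta$. The result has distribution $P_{\theta'}$. Deleting memberships cannot violate a condition "not in $g$". So if $z\in U'$, the result lies in $U'$ with probability at least $(\theta'/\theta)^d$. Therefore
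$$2\beta\,P_\theta(U')\le P_{\theta'}(U)\le\beta\,P_\theta(U).$$
The other conjunctions thus cover at least half of $P_\theta(U)$, and each has probability at most $\theta^{d+1}$. With $\kappa'=\ln(1/\theta)/\ln(\theta/\theta')=\kappa(\epsilon)-o(1)$, we get
$$\frac{\rho\eta}{16}\le m\,\theta^{d+1}=m\big((\theta'/\theta)^{d+1}\big)^{\kappa'}\le m\,(2\beta)^{\kappa'} .$$
Hence $\rho\le m\,q^{\kappa(\epsilon)-o(1)}$. ∎

### B.3 Proof of Theorem 7

Constants in this section may depend on $r$. Since $L\ge1$ and $s$ increases with $L$, the formula following Theorem 7 gives $1/\epsilon=O(s^r)$. Also $\epsilon s^r\le L$.

**Part 1.** Take $\delta=\eta=\epsilon/4$ in Theorem 4. The assumption on $q$ gives $\ell=O(L)$ and $\ln(2/q')\le C_1L$ for a constant $C_1\ge4$. Let $v=\max\{1,\ C_1s,\ \ln(1+C_1L)\}$. Considering each value of the minimum in turn shows that
$$v\big(e^{\min\{\delta v^{r-1},\,v\}}-1\big)\ge C_1L\ge\ln(2/q').\tag{3}$$
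We construct filters of size $e^{O(v)}=(Le^s)^{O(1)}$, which suffices by part 1 of Theorem 4.

Fix $f$ and $\theta$, and call $\{f\ge\theta\}$ and $\{f\le\theta-\delta\}$ the two *sides*. A random formula has *parameters* $(p,\gamma)$ if it is true with probability at most $p$ at each point of one side, called the low side, and with probability at least $(1+\gamma)p$ at each point of the other, called the high side.

Consider a random leaf. With probability $1/2$ it is the membership $z_g$ for $g\sim w$. Otherwise it is a constant, which is true with probability $1-\theta$. The leaf is true with probability $(f(z)+1-\theta)/2$. It therefore has parameters $((1-\delta)/2,\delta)$, with high side $\{f\ge\theta\}$. Its negation has parameters $(1/2,\delta)$, with the sides exchanged. Let $F_0$ be the leaf if $r$ is even, and its negation if $r$ is odd.

Suppose $F_j$ has parameters $(p_j,\gamma_j)$ with $e^{-2v}/2\le p_j\le1/2$, as $F_0$ does. Let $F_{j+1}$ be true when none of
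$$M_j=\big\lceil v/\ln(1/(1-p_j))\big\rceil=e^{O(v)}$$
independent copies of $F_j$ is true. Put $b_j=(1-p_j)^{M_j}$, which lies in $[e^{-v}/2,e^{-v}]$.

On the low side of $F_j$, the new formula is true with probability at least $b_j$. Bernoulli's inequality gives $1-(1+\gamma_j)p_j\le(1-p_j)^{1+\gamma_j}$. So on the high side of $F_j$, the new formula is true with probability at most $b_j^{1+\gamma_j}\le b_je^{-v\gamma_j}$. The sides are thus exchanged, and $F_{j+1}$ has the parameters
$$1+\gamma_{j+1}=e^{v\min\{\gamma_j,1\}},\qquad p_{j+1}=\frac{b_j}{1+\gamma_{j+1}}\in\Big[\frac{e^{-2v}}2,\frac12\Big].$$

By induction $\gamma_j\ge\min\{\delta v^j,1\}$. Applying this with $j=r-2$ gives $\gamma_{r-1}\ge e^{\min\{\delta v^{r-1},v\}}-1$. After $r$ exchanges, $F_r$ is true with probability at least $b_{r-1}$ on $\{f\ge\theta\}$. By (3), it is true with probability at most $b_{r-1}e^{-v\gamma_{r-1}}\le b_{r-1}q'/2$ on the other side.

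Hence $\lceil1/b_{r-1}\rceil$ independent copies of $F_r$ form a $(\delta,q')$-filter. After pushing negations to the leaves and simplifying constants, each copy is empty, equal to $Z$, or an AND/OR formula of depth at most $r$. We discard the empty ones. The total size is $e^{O(v)}$.

**Part 2.** We use the following result.

**Theorem ([HMS23, Theorem 1.1], for fixed depth).** *Let $F$ be an AND/OR formula of depth at most $r$ with at most $S$ leaves. Independently leave each variable free with probability $p$, and otherwise fix it to a uniform bit. There is $\xi=O((\ln2S)^{r-1})$, with $\xi\ge1$ depending only on $r$ and $S$, such that for all $p\in[0,1]$ and integers $j\geq1$, the restricted function has decision-tree depth at least $j$ with probability at most $(p\xi)^j$.*

Their statement counts bottom gates, of which there are at most $S$.

**Lemma 12.** *Let $U$ be a nonempty union of depth-$r$ audiences of total size at most $S$, and let $u(t)=\ln(2S/P_t(U))$. For $1/4\le t\le1/2$,*
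$$u(t)\le u(1/2)\,e^{32\xi(1/2-t)} .$$

*Proof.* For a Boolean function $F$, let $\mathrm{sen}_F(z)$ count the coordinates with $z_g=1$ whose change to $0$ changes $F(z)$. We first show that each audience $F$ in the union satisfies
$$\mathbb E_{P_t}\,e^{\mathrm{sen}_F/(8\xi)}\le2\qquad\text{for }t\le1/2.\tag{4}$$
We can sample from $P_t$ by fixing each coordinate to $0$ with probability $1-2t$ and choosing the rest uniformly. Fixed coordinates are not counted by $\mathrm{sen}_F$, and fixing them increases neither size nor depth. So it suffices to treat $t=1/2$.

Draw $z$ uniformly. Leave each coordinate free with probability $p=1/(4\xi)$, and fix the others according to $z$. The number of free coordinates counted by $\mathrm{sen}_F(z)$ is at most the decision-tree depth $D$ of the restricted function. Therefore
$$\mathbb E(1+p)^{\mathrm{sen}_F(z)}\le\mathbb E\,2^D\le\sum_{j\ge0}2^j4^{-j}=2 .$$
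Since $1+p\ge e^{p/2}$, this proves (4).

If $z$ lies in an audience $F$ of the union, then $\mathrm{sen}_U(z)\le\mathrm{sen}_F(z)$. There are at most $S$ audiences, so Jensen's inequality and (4) give
$$\exp\Big(\frac{\mathbb E_{P_t}[\mathrm{sen}_U\mid U]}{8\xi}\Big)\le\frac{\sum_F\mathbb E_{P_t}e^{\mathrm{sen}_F/(8\xi)}}{P_t(U)}\le\frac{2S}{P_t(U)} .$$
That is, $\mathbb E_{P_t}[\mathrm{sen}_U\mid U]\le8\xi\,u(t)$. Differentiating the product measure gives
$$\frac{d}{dt}P_t(U)=\sum_g\big(P_t(U\mid z_g=1)-P_t(U\mid z_g=0)\big)\le\frac1t\,\mathbb E_{P_t}[\mathbf 1_U\,\mathrm{sen}_U].$$
Hence $-u'(t)\le32\xi\,u(t)$ on $[1/4,1/2]$. As $u>0$, integrating $(\ln u)'$ proves the lemma. ∎

Now apply Lemma 11 with $\theta=1/2$, $\eta=\epsilon/2$, $\theta'=1/2-2\epsilon$ and $\rho_0=e^{-s}$. The number of groups is $\lceil4\epsilon^{-2}(s+L)\rceil=\mathrm{poly}(L/\epsilon)$, and $\beta=32q/\epsilon\le\sqrt q$.

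Consider an $\epsilon$-feasible plan of size $S$ with $n(y)=\rho\cdot\mathrm{OPT}$. If $\rho<\rho_0$ there is nothing to prove. Otherwise let $U$ be the union from Lemma 11, and put $\tau=\ln(32S/(\rho\epsilon))$. Then
$$u(1/2)\le\tau,\qquad u(\theta')-u(1/2)\ge\ln(1/\beta)\ge L/2,\qquad \xi=O(\tau^{r-1}).$$
By Lemma 12 there is a constant $C_2\ge2$ such that $L/2\le\tau(e^{C_2\epsilon\tau^{r-1}}-1)$. Consequently,
$$C_2\tau\big(e^{\epsilon(C_2\tau)^{r-1}}-1\big)\ge L,$$
so $C_2\tau\ge s$ by the definition of $s$. This says that $\rho\le(32S/\epsilon)\,e^{-s/C_2}$. Since $1/\epsilon=O(s^r)$, we conclude that $\rho\le CSe^{-s/C}$ for a sufficiently large constant $C$. ∎
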